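# Locally Optimal Policies for POMDPs with Two Hidden States

Claude

*Autonomous unpublished manuscript*

## Abstract

Perkins defined action values for partially observable Markov decision processes so that a deterministic policy is greedy exactly when no change to one table entry improves it. We ask how much hidden state it takes to make such a policy hard to find, and show that one bit is enough. Finding a locally optimal reactive policy is PLS-complete for POMDPs with two non-terminal states, even if the model is known and every step ends the episode with probability close to one half. Unconditionally, there are two-state POMDPs on which every sequence of single-entry improvements from a given policy to a local optimum is exponentially long. In contrast, with two states and only two actions, we give an algorithm that finds a locally optimal policy with quadratically many policy evaluations, although global optimization remains NP-hard.

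## 1 Introduction

Finding the best deterministic reactive policy for a partially observable Markov decision process (POMDP) is NP-hard [6]. Perkins [9] therefore proposed aiming for a locally optimal policy, and gave a definition of action value whose greedy policies are exactly the local optima. Local optima can also be hard to find. Tewolde et al. [11] proved PLS-completeness for a randomized counterpart of this notion in single-player games of imperfect recall, and Prokopyev et al. [10] studied the hardness of local search for sums of many 0–1 ratios. These results let the game tree or the number of ratios grow with the instance. They do not address a small environment with a rich sensor, where the table is large but its value depends on only a handful of averages.

We show that the smallest partially observable environment already has the full difficulty of local search. One non-terminal state gives an ordinary Markov decision process, and two give a PLS-complete problem. The key observation is that a table entry can make certain large changes without affecting the value of the policy, and that which changes are free depends on the occupancy and value of the hidden state. Four free changes, made at four different operating points, can add up to a change that would be heavily penalized if made directly. This lets a table store many bits redundantly and still update them through improving steps. We also show that the problem becomes easy when there are only two actions.

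## 2 Two-State POMDPs

We consider episodic POMDPs with non-terminal states 0 and 1, a finite observation set $O$, and a finite action set $A$. Every action is available after every observation. State $s$ emits observation $o$ with probability $\phi_s(o)$. Rewards and transitions depend only on the state and action. All data are rational numbers written in binary. We assume that the discount rate satisfies $\gamma<1$, or that every policy terminates with probability one.

A *policy* is a table $g:O\to A$, and $V^g$ is its expected discounted return. Averaging over observations gives an expected reward and a transition distribution for each state. The value is a rational function of these averages (see [8] for the general theory).

Our hard instances start in state 0. From either state, the process moves to state 1 or terminates. Let $\bar r_0,\bar r_1$ be the averaged rewards, and let $\bar p,\bar q$ be the averaged probabilities of moving to state 1 from states 0 and 1. Then

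$$V^g=\bar r_0+\frac{\gamma\bar p\,\bar r_1}{1-\gamma\bar q}.\tag{1}$$

## 3 Action Value, Local Optimality, and Local Search

A *switch* changes one entry of $g$, producing a policy $g\leftarrow(o,a)$. It is *improving* if it strictly increases the value. A policy is *locally optimal* if it has no improving switch.

Perkins's action value $Q^g(o,a)$ is the expected reward under $g\leftarrow(o,a)$ from the first occurrence of $o$ onward, discounted from the start of the episode and conditioned on $o$ occurring. If $o$ occurs with probability $P_o>0$, the proof of [9, Theorem 1] gives

$$V^{g\leftarrow(o,a)}-V^g=P_o\,[Q^g(o,a)-Q^g(o,g(o))].$$

Thus the improving switches are exactly those recommended by the true action values.

PLS is the class of local search problems in which one can, in polynomial time, produce a solution, evaluate it, and find a better neighbor if there is one [4]. A PLS-reduction maps instances forward and local optima backward in polynomial time. A polynomial-time algorithm for a PLS-complete problem would solve every problem in the class.

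We use two results on weighted Max-Cut, where a *flip* moves one vertex across the cut.

- Finding a cut with no improving flip is PLS-complete on graphs of maximum degree five [3, Theorem 2].
- There are $n$-vertex graphs of maximum degree four, with integer weights of $O(n)$ bits, having a cut from which every sequence of improving flips to a local optimum has length $2^{\Omega(n)}$ [7, Theorems 1.2 and 2.1].

**Theorem 1** *Fix a rational $\gamma\in(0,1]$. Consider two-state POMDPs in which every action, in either state, ends the episode with probability between $0.49$ and $0.51$.*

*(a) Finding a locally optimal policy is PLS-complete.*

*(b) There is a family of such POMDPs, of description length polynomial in $|O|$, each having a policy from which every sequence of improving switches to a local optimum has length $2^{\Omega(|O|)}$.*

Sections 4 and 5 and Appendix A contain the proof.

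## 4 Encoding Cuts in a Table

### Selections

For a bilinear polynomial $P(h,t)=a+bh+ct-d\,ht$ with $d>0$, define $\operatorname{val}(P)=a+bc/d$. This has the form of (1). Under that correspondence, the stationary point $(c/d,\,b/d)$ consists of the value and the discounted occupancy of state 1. Direct expansion shows that at every point $z$,

$$\operatorname{val}(P)=P(z)+\frac{P_h(z)P_t(z)}{d},\tag{2}$$

where subscripts denote partial derivatives.

We will construct lists $0,1,\ldots,n$ of bilinear polynomials. A *selection* takes one entry from each list, and its value is $\operatorname{val}$ of their sum. A switch changes the entry taken from one list. Appendix A turns the lists into observations and their entries into actions.

### Views

Fix a graph on vertices $1,\ldots,n$, with integer weights, maximum degree five, and no isolated vertices. For a cut $y\in\{0,1\}^n$, let $W(y)$ be twice its weight.

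A *view* $y^u$ of vertex $u$ assigns bits to $u$ and its neighbors. It determines the weight $W_u(y^u)$ of the cut edges at $u$. It also determines the change $\Delta_u(y^u)$ in $W$ when the bit of $u$ goes from 0 to 1. We call $u$ *unhappy* in a view if flipping it is improving.

We keep the views in agreement with a penalty. Redundant copies and separated scales are familiar from PLS-reductions such as Krentel's [5]. Here the entire penalty must depend on a single linear form. Give the ordered pairs of adjacent vertices distinct weights $\omega_{uw}$ from $100,100^2,\ldots,100^{5n}$, and put

$$E=\sum_{(u,w)}\omega_{uw}(y^u_w-y^w_w)=\sum_u\sum_w\mu_{uw}y^u_w.$$

In the second expression, $\mu_{uw}=\omega_{uw}$ for adjacent vertices, $\mu_{uu}=-\sum_w\omega_{wu}$, and all other coefficients are zero. Note that $\sum_u\mu_{uw}=0$ for every $w$. Also, $E=0$ exactly when all views are restrictions of one cut.

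### Routes

Consider the four points $z_k=(h_k,t_k)$ given by

$$z_1=(-2,-2),\quad z_2=(-1,-4),\quad z_3=(4,1),\quad z_4=(2,2).$$

Let $N_k=-(h-h_k)(t-t_k)$. Both $N_k$ and its gradient vanish at $z_k$. Since $N_k=-(ht+4)+t_kh+h_kt$, we have

$$5N_1-4N_2+4N_3-5N_4=0,\qquad N_1-N_2-N_3+N_4=3(h-t).$$

Define $G_j$ and $T_j$ by the table below, and let $F_j=h-t-\frac3{10}G_j$.

| $j$ | $G_j$ | $T_j$ | $G_j$ at $z_1,z_2,z_3,z_4$ |
|---|---|---|---|
| 0 | $0$ | $0$ | $0,\ 0,\ 0,\ 0$ |
| 1 | $5N_1$ | $N_1/3$ | $0,\ 10,\ -90,\ -80$ |
| 2 | $5N_1-4N_2$ | $(N_1-N_2)/3$ | $-8,\ 10,\ 10,\ -8$ |
| 3 | $5N_4$ | $(N_1-N_2-N_3)/3$ | $-80,\ -90,\ 10,\ 0$ |
| 4 | $0$ | $h-t$ | $0,\ 0,\ 0,\ 0$ |

The $G_j$ will keep the lists in step, the $F_j$ will carry the penalty, and the $T_j$ will change a stored bit.

Let $\Theta=10^5(n+1)^5$. *Route $v$* is the translate of these points and polynomials by $(\Theta+100v,\Theta+100v)$, indicated by a superscript $v$. Translation leaves $h-t$ unchanged. The routes have three properties.

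**(R1)** Each of $G^v_k-G^v_{k-1}$, $F^v_k-F^v_{k-1}$ and $T^v_k-T^v_{k-1}$ is a scalar multiple of $N^v_k$. This follows from the two identities above.

**(R2)** We have $G^w_j(z^v_k)\le G^v_k(z^v_k)-8$, unless $G^w_j$ equals $G^v_{k-1}$ or $G^v_k$. The table covers the cases $w=v$ and $j\in\{0,4\}$. In the other cases, the coordinates $h,t$ of $z^v_k$ relative to route $w$ have the same sign, have magnitude at least 96, and differ by at most 3. At such a point,

$$G_1=-5(h+2)(t+2),\quad G_2=-ht-4+6(h-t),\quad G_3=-5(h-2)(t-2)$$

are all below $-8$.

**(R3)** At $z^v_k$, the polynomial $F^v_k$ vanishes and has gradient $(\alpha_k,-1/\alpha_k)$, where $(\alpha_1,\ldots,\alpha_4)=(1,-2,-\frac12,1)$. This follows by substitution.

The endpoints $z^v_1$ and $z^v_4$ lie on the diagonal. We call them *gates* $2v-1$ and $2v$, and write gate $i$ as $(\theta_i,\theta_i)$. Thus $\theta_1<\cdots<\theta_{2n}$.

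### The lists

Each entry is a *main part* plus $\lambda^{-2}$ times a *correction*, where $\lambda$ is large. There are three kinds of entry, with the following main parts.

- List 0, the *pointer*, has an entry for each vertex $v$, each $k\in\{1,2,3,4\}$, and each sign $\eta=\pm1$:
$$\lambda N^v_k-nB\,G^v_k+\eta(t-t^v_k).$$
- List $u\ge1$ has a *resting* entry for each view $y$ of $u$:
$$\Big(\sum_w\mu_{uw}y_w\Big)(h-t).$$
- List $u\ge1$ has a *traveling* entry for each vertex $v$, each *stage* $j\in\{1,2,3\}$, and each view $y$ of $u$ with the bit of $v$ deleted if present:
$$B\,G^v_j+\Big(\sum_{w\ne v}\mu_{uw}y_w\Big)F^v_j+\mu_{uv}T^v_j.$$

The positive integer $B$ is chosen to bound, in absolute value at every route point, every main part in lists $1,\ldots,n$ with its $BG^v_j$ term omitted.

The corrections determine the direction of travel. Set $\beta_1=\beta_2=0$ and $\beta_3=\beta_4=1$. Let $\pi_u(y)=4^{2u-1+y_u}$ if $u$ is unhappy in view $y$, and $\pi_u(y)=0$ otherwise. Let $\chi_1=0$ and $\chi_i=\chi_{i-1}+(\theta_i-\theta_{i-1})4^i/2$.

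- The pointer's correction is $-\chi+3n(2\beta_k-1)(h-h^v_k)$. Here $\chi=\chi_i$ at gate $i$, and $\chi=0$ if $k\in\{2,3\}$.
- A resting entry's correction is $\psi_u(y,t)=7L\,W_u(y)+\pi_u(y)\,t$.
- A traveling entry's correction is specified on the two lines $t=t^v_k$, for $k\in\{j,j+1\}$, and interpolated linearly in $t$. On each line it equals
$$\psi_u(y[\beta_k],t^v_k)+(j-4\beta_k)(h-h^v_k),$$
where $y[\beta_k]$ fills the deleted bit, if any, with $\beta_k$. When $u=v$, we add
$$L\big(7\max(\Delta,0)-7\beta_k\Delta-\delta\big)+6n\sigma(h-h^v_k).$$
Here $\Delta=\Delta_v(y)$, which does not depend on the deleted bit, and
$$(\sigma,\delta)=\begin{cases}(+1,\ 8-j-k)&\text{if }\Delta>0,\\(-1,\ j+k-1)&\text{if }\Delta\le0.\end{cases}$$

The integer $\delta\in\{1,\ldots,6\}$ measures the distance to the better end of the route. Choose an integer $L\ge2$ such that $|Dt^v_k-\chi|\le L/4$ for all pointer entries and all $0\le D\le4^{2n+1}$.

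Finally, choose $\lambda$ large enough for the comparisons below. All constants hidden in our error terms are independent of $\lambda$ and at most exponential in a polynomial of the input length. Hence a $\lambda$ with polynomially many bits suffices. There are $O(n^2)$ entries, and the construction takes polynomial time.

## 5 Analysis

Consider a selection with pointer $(v,k,\eta)$. An entry in list $u\ge1$ is *aligned* if it is at stage $k-1$ or $k$ of route $v$. Resting entries count as stage 0 when $k=1$ and as stage 4 when $k=4$. The *current view* of an aligned entry is its view, with any deleted bit filled by $\beta_k$.

The selection is *consistent* if all $n$ entries are aligned and their current views are restrictions of one cut $y$. In that case, let $j_u$ be the stage of list $u$, and let $D=\sum_u\pi_u(y^u)$. Let $W^*$ be the larger value of $W$ over the two choices of $y_v$, keeping the other bits fixed. Define the *level* $\Lambda$ and the *slope* $S$ by

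$$\Lambda=\begin{cases}7W(y)&\text{if list }v\text{ rests},\\7W^*-\delta&\text{if list }v\text{ travels},\end{cases}$$

$$S=\sum_u(j_u-4\beta_k)+3n(2\beta_k-1)+6n\sigma\cdot\mathbf 1\{\text{list }v\text{ travels}\}.$$

**Lemma 1** *Every inconsistent selection has an improving switch and has lower value than every consistent selection. Two consistent selections with different triples $(\Lambda,\ Dt^v_k-\chi,\ \eta S)$ are ranked by the lexicographic order of these triples.*

Proof: Drop the superscript $v$, and let $P$ be the sum of the selected entries. Its coefficient $d$ is $\lambda+O(1)$, and its gradient at $z_k$ is $O(1)$. By (2), its value is the sum of the main parts at $z_k$, up to $O(1/\lambda)$.

By (R1), an aligned entry with current view $y^u$ has main part

$$BG_k+\Big(\sum_w\mu_{uw}y^u_w\Big)F_k+\mu_{uv}(T_k-\beta_kF_k),$$

up to a scalar multiple of $N_k$. This includes resting entries, because $G_0=G_4=T_0=0$ and $F_0=F_4=T_4=h-t$. Since $\sum_u\mu_{uv}=0$, the main parts of a fully aligned selection sum to

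$$(\lambda+O(1))N_k+EF_k+\eta(t-t_k).\tag{3}$$

This vanishes at $z_k$.

Suppose some entry is not aligned. By (R2), replacing it with an aligned entry raises its main part at $z_k$ by at least $8B-2B\ge6$. The switch is therefore improving, and the original selection has value at most $-6+O(1/\lambda)$.

Next suppose all entries are aligned but $E\ne0$. By (2), (3) and (R3), the value is

$$\frac{-E^2+\eta\alpha_kE}{\lambda}+O(\lambda^{-2}).\tag{4}$$

Let $(u,w)$ be the disagreeing pair of greatest weight $\omega$. List $u$ can correct $y^u_w$ while staying aligned and keeping its other bits. This is immediate if $w\ne v$. If $w=v$, then one of lists $u$ and $v$ rests, since otherwise both bits would equal $\beta_k$. Hence $k\in\{1,4\}$, and list $u$ can take the resting entry with the corrected view.

Before this switch $|E|\ge0.98\,\omega$, and afterward $|E|\le0.02\,\omega$. Since $\omega\ge100$ and $|\alpha_k|\le2$, the numerator in (4) rises from at most $-0.9\,\omega^2$ to at least $-0.01\,\omega^2$. The switch is improving, and the original value is below $-1/\lambda$.

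Finally, suppose the selection is consistent, and let $C$ be the sum of its corrections. Equations (2) and (3) give

$$\operatorname{val}(P)=\lambda^{-2}C(z_k)+\lambda^{-3}\eta\,C_h(z_k)+O(\lambda^{-4}).$$

This is $O(\lambda^{-2})$, so it exceeds every inconsistent value. Summing the corrections gives $C_h(z_k)=S$ and

$$C(z_k)=L\Lambda+Dt_k-\chi.$$

Here we used $\sum_uW_u=W$ and, when list $v$ travels, $W(y)+\max(\Delta,0)-\beta_k\Delta=W^*$. All components of the triple are integers, and $|Dt_k-\chi|\le L/4$. The lexicographic ranking follows. ∎

**Lemma 2** *In a locally optimal selection, lists $1,\ldots,n$ all rest, and their views agree with a locally optimal cut.*

Proof: The selection is consistent by Lemma 1. The sum over $u$ in $S$ has magnitude at most $2n$. Thus $S$ has sign $\sigma$ if list $v$ travels, and sign $2\beta_k-1$ if it rests. Reversing $\eta$ changes only the last component of the triple, so $\eta$ is the sign of $S$.

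Moving a list $u\ne v$ from stage $k-1$ to stage $k$, with the same current view, increases $S$ by one and preserves the first two components. The reverse move decreases $S$ by one. These moves are always available, except that a resting list holding a bit for $v$ can start traveling only if that bit is $\beta_k$.

Suppose list $v$ travels. Then $y_v=\beta_k$ and $\eta=\sigma$. Let $j^*=k$ if $\sigma=+1$, and $j^*=k-1$ otherwise. By the preceding paragraph, every list $u\ne v$ is at stage $j^*$. There are two cases.

- If list $v$ is not at stage $j^*$, moving it there raises the level by one. This also holds when the move brings it to rest, since it then arrives at the better end, with level $7W^*$.
- If list $v$ is at stage $j^*$, then $j^*\in\{1,2,3\}$. Moving the pointer from $k$ to $k+\sigma$ preserves consistency and raises the level by one.

Both contradict local optimality.

Hence list $v$ rests, $k\in\{1,4\}$, and $\eta=2\beta_k-1$. Any traveling list could increase $\eta S$ by coming to rest, so all lists rest. The pointer can now move to any gate while preserving consistency and the level.

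Suppose some vertex is unhappy, and let $4^{i^*}$ be the largest term of $D$. The nonzero terms are distinct powers of 4, so $4^{i^*}\le D<2\cdot4^{i^*}$. The difference

$$(D\theta_i-\chi_i)-(D\theta_{i-1}-\chi_{i-1})=(\theta_i-\theta_{i-1})(D-4^i/2)$$

is positive for $i\le i^*$ and negative for $i>i^*$. The pointer must therefore be at gate $i^*$. This means that $v$ is unhappy and $y_v=\beta_k$. List $v$ can then start traveling, reaching level at least $7(W(y)+1)-6>7W(y)$. This is a contradiction. ∎

**Lemma 3** *Start from a consistent selection with cut $y$ in which lists $1,\ldots,n$ all rest. If $r$ improving switches lead to a locally optimal selection, then at most $r$ improving flips lead from $y$ to a locally optimal cut.*

Proof: By Lemma 1, every selection in the sequence is consistent, and the level never decreases. Call a selection *settled* if the list of the pointer's vertex rests. The first selection is settled, and so is the last, by Lemma 2.

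Every bit occurs in at least two current views, so a switch in a list $u\ge1$ cannot change the cut. The pointer can change routes only when all lists rest. A pointer switch within route $v$ can change only $y_v$, and only when list $v$ travels. In particular, adjacent settled selections have the same cut.

Now consider a maximal run of unsettled selections. It begins when some list $v$ starts traveling on its own route, and ends when that list returns to rest. All bits other than $y_v$ stay fixed, so $W^*$ is constant. Every level in the run lies strictly between $7(W^*-1)$ and $7W^*$. Since levels do not decrease, the cut just before the run has $W<W^*$, and the cut just after it has $W=W^*$. Thus each run performs exactly one improving flip. The final cut is locally optimal by Lemma 2. ∎

Proof of Theorem 1: The problem is in PLS because a policy and all its neighbors can be evaluated exactly in polynomial time. Lemma 4 in Appendix A represents the selections by policies of a two-state POMDP, preserving values and switches. All other policies have lower values and are not locally optimal. Part (a) now follows from Lemma 2 and [3], and part (b) from Lemma 3 and [7]. ∎

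## 6 An Algorithm for Two Actions

The hard instances have $O(|O|^2)$ actions. We now take $A=\{0,1\}$, and allow arbitrary two-state dynamics and any start distribution.

Global optimization is still NP-hard. Let $\phi_0=\phi_1$ be proportional to the integers in an instance of Partition, and start in state 0. Let action 1 lead from state 0 to state 1, and let all other transitions terminate. Pay a reward of 1 only for action 0 in state 1. If $x$ is the probability of choosing action 1, the value is $\gamma x(1-x)$. It reaches $\gamma/4$ exactly for an equal partition.

For local optimization, discard observations that neither state emits. Number the rest $1,\ldots,n$ so that $m_i=\phi_0(i)\phi_1(i)$ is nonincreasing. Also fix a second ordering, by the likelihood ratio $\phi_1/\phi_0\in[0,\infty]$.

An *$i$-completion* of $g$ agrees with $g$ on $1,\ldots,i-1$. Among observations $i,\ldots,n$, it chooses action 1 on exactly an initial or a final segment of the likelihood ordering. The segment may be empty.

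**Algorithm 1** Successive Threshold Completion

1. Start with any policy $g$.
2. For $i=1,\ldots,n$, replace $g$ with the best among $g$ and its $i$-completions.
3. Return $g$.

Searching the boundary of a zonotope is a known technique in low-rank binary optimization [1]. The additional point here is that each search settles one table entry permanently.

**Theorem 2** *For two states and two actions, Algorithm 1 returns a locally optimal policy after $O(|O|^2)$ policy evaluations.*

Proof: Each round examines $O(n)$ policies. Let $g^*$ be the output, fix $i$, and let $\nu$ be the best value of an $i$-completion in round $i$. Then $V^{g^*}\ge\nu$, and $g^*$ agrees with these completions on $1,\ldots,i-1$.

Put $x_s=\sum_o\phi_s(o)g(o)$. The averaged reward and transitions of state $s$ are affine in $x_s$. By Cramer's rule, $V^g-\nu$ has the sign of a polynomial

$$\Phi(x)=c_0+c_1x_0+c_2x_1-\kappa x_0x_1.$$

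Let $Z$ be the polygon of points $x$ obtained by fixing the first $i-1$ entries as in $g^*$ and letting the others range over $[0,1]$. It is a translated sum of segments with directions $(\phi_0(j),\phi_1(j))$, for $j\ge i$. Its boundary follows these directions in order of slope. The boundary is therefore covered by segments joining $i$-completions that differ in a single entry $j\ge i$.

At fraction $\xi$ along any segment that changes only entry $j$, the polynomial $\Phi$ equals the linear interpolation of its endpoint values plus $\kappa m_j\xi(1-\xi)$. Since $\Phi\le0$ at every $i$-completion and $m_j\le m_i$,

$$\Phi\le\max(\kappa,0)\,m_i/4\tag{5}$$

on the boundary of $Z$. Because $\Phi$ is affine in $x_0$, this bound holds throughout $Z$.

Suppose switching entry $i$ improves $g^*$ to $g'$. Then $\Phi\ge0$ at $g^*$ and $\Phi>0$ at $g'$. If $\kappa\le0$, this contradicts (5). If $\kappa>0$, then $\Phi>\kappa m_i/4$ at their midpoint, which also contradicts (5). Since $i$ was arbitrary, $g^*$ is locally optimal. ∎

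## 7 Conclusion

We have shown that a policy greedy with respect to Perkins's action values is PLS-hard to find as soon as there are two hidden states. The difficulty persists with a known model, exact action values, and episodes of about two steps on average. With two states and two actions, local optimality is achievable in polynomial time even though global optimality is NP-hard.

The hardness concerns exact local optimality, and our instances contain exponentially small differences in value. This is unavoidable: with bounded returns, only $O(1/\varepsilon)$ successive switches can each gain $\varepsilon$. Theorem 1(b) concerns methods that make one improving switch at a time. Methods that change several entries at once or accept losses, as Perkins's learning algorithm may, are covered only by Theorem 1(a). We leave open the case of two states and a fixed number of actions greater than two.

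## Appendix A: Realizing the Lists as a POMDP

We use observations $0,\ldots,n$ and one action for each entry of each list. A policy is *matched* if, for every $i$, it answers observation $i$ with an entry of list $i$. Matched policies are exactly the selections. Since all actions are always available and rewards cannot depend on the observation, we enforce matching with a quadratic scoring rule in the spirit of Brier [2].

**Lemma 4** *One can construct in polynomial time a POMDP of the kind in Theorem 1 such that each matched policy has the value of its selection. Every unmatched policy has an improving switch and has lower value than every matched policy.*

Proof: Let $m=n+1$ and $\ell_i=1+(i-n/2)/m$. These numbers lie in $(\frac12,\frac32)$, have mean 1, and are spaced $1/m$ apart. Set

$$\phi_0(i)=\frac1m,\qquad\phi_1(i)=\frac{\ell_i}m,\qquad\bar\ell=\frac1m\sum_i\ell_i^2.$$

For an entry $a+bh+ct-d\,ht$ of list $j$, put

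$$\hat b=\frac b{\lambda\Theta}-\mathbf 1\{j=0\},\qquad\hat d=\frac d\lambda-\mathbf 1\{j=0\}.$$

A pointer entry has $b=\lambda t^v_k+O(1)$ and $d=\lambda+O(1)$, with $|t^v_k-\Theta|\le100m$. All other entries have $b,d=O(1)$. Hence $\hat d=O(1/\lambda)$, and for large $\lambda$ both $|\hat b|$ and $|\hat d|$ are at most $\zeta=1/(100m^4)$.

The corresponding action moves to state 1 with probability $p$ from state 0 and with probability $q$ from state 1, where

$$p=\frac{1+m\hat b}2,\qquad1-\gamma q=\Big(1-\frac\gamma2\Big)\Big(1+\frac{m\hat d}{\ell_j}\Big).$$

Otherwise it terminates. For large $\lambda$, both probabilities lie in $[0.49,0.51]$. With a constant $M$ to be chosen, its rewards are

$$r_0=ma-M(\ell_j^2-\bar\ell),\qquad r_1=\frac{2-\gamma}\gamma\Big(\frac{m\Theta c}{\ell_j}+2M(\ell_j-\bar\ell)\Big).$$

Suppose a policy answers observation $i$ with an entry of list $j(i)$, whose coefficients we index by $i$. Write $e_i=\ell_{j(i)}-\ell_i$. Substitution in (1) gives

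$$V^g=U-\frac Mm\sum_ie_i^2+\frac{2M}m(\tau-1)\sum_i\ell_ie_i,\tag{6}$$

where

$$\tau=\frac{1+\sum_i\hat b_i}{1+\sum_i\hat d_i\ell_i/\ell_{j(i)}},\qquad U=\sum_ia_i+\tau\Theta\sum_i\frac{c_i\ell_i}{\ell_{j(i)}}.$$

For a matched policy, all $e_i$ vanish and $\tau\Theta=(\sum_ib_i)/(\sum_id_i)$. Its value is therefore the value of its selection.

For every policy,

$$|\tau-1|\le\frac{4m\zeta}{1-3m\zeta}\le\frac1{20m^3}.$$

Since $|e_i|<1$, the last term of (6) has magnitude at most $M/(10m^3)$. The quantity $U$ does not depend on $M$. From the list coefficients, compute a positive bound $U^*\ge|U|$ valid for all policies, and set $M=10m^3U^*$.

The first and last terms of (6) now each have magnitude at most $U^*$. Each mismatched observation contributes at most $-10U^*$ to the middle term. An unmatched policy thus has value at most $-8U^*$, while a matched policy has value at least $-U^*$. Correcting one mismatch gains at least $10U^*-4U^*>0$. ∎
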